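# Offloading to Heterogeneous Edge Servers Under a Hard Time Constraint: An Additive Approximation Scheme for a Fixed Family of Scalable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge device that must process $n$ inference jobs within time $T$ can choose among models of different sizes and can offload jobs to edge servers. For one device and one server, Fresa and Champati come within a constant of the optimal total accuracy, with a makespan of up to $2T$. With many servers, such rounding can lose a constant fraction of the accuracy.

We allow any number of servers with arbitrary bandwidths and speeds, and we enforce the deadline exactly. Jobs may be dropped at zero accuracy. We assume that the time of a job is an overhead plus a communication term and a computation term, where each of the two terms is a product of a job factor, a model factor and a server factor. A fixed number of servers may instead have arbitrary times. For a fixed number of models, we give a deterministic algorithm with makespan at most $T$ and total accuracy at most $\varepsilon n$ below the optimum. Its runtime is a polynomial whose degree does not depend on $\varepsilon$. If the nonzero accuracies are bounded below by a constant, this is a $(1-\varepsilon)$-approximation. Unless P = NP, no such scheme exists if the time has a third term or if every server has two models of its own, and the loss cannot be reduced to $n^{1-c}$ for any $c>0$.

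## I. Introduction

A scheduler for Machine Learning (ML) inference at the network edge makes two decisions for each data sample. It picks a model, trading accuracy against time, and it picks a place to run it, either the Edge Device (ED) or an Edge Server (ES). Fresa and Champati [1] formulated the problem of maximizing the total accuracy of $n$ such jobs under a bound $T$ on the makespan. For one ED and one ES, their algorithm AMR$^2$ rounds a Linear Program (LP). It loses at most $2$ in total accuracy and finishes by time $2T$.

Their argument rests on the LP having at most one fractional job per time constraint. With $K$ servers, one can drop these jobs, meet the deadline and lose at most $K$. This bound is useful only when each server runs many jobs. In the testbed of [1], the server needs about $0.3$ seconds per image and the deadlines range from $0.5$ to $4$ seconds, so one job per server is a substantial share of the workload. If the times are arbitrary, losing a constant fraction is unavoidable, because the Generalized Assignment Problem (GAP) is APX-hard [8].

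Offloading times, however, have structure. In [1], the time of an offloaded job is its communication time plus its processing time, and the sum is then treated as a single number. We keep the two terms apart and ask: *if the time of a job is its data size over the bandwidth plus its work over the speed, can near-optimal accuracy be reached within the exact deadline, for any number of different servers that each choose among several models?*

There are three difficulties. A hard deadline forbids rounding the times. Different servers rank the jobs differently, so the jobs cannot be grouped by size as in the multiple knapsack problem. Finally, changing the model changes the balance between communication and computation, so even one server ranks the jobs in several ways.

Two observations overcome them. First, all these rankings can be placed on a line. If two servers on opposite sides of a point want the same job, then any job that is shorter at that point can replace it on at least one of them. This lets us repair conflicts between distant servers. Second, a change of model translates every server along the line by the same amount. Since translations commute, almost all servers can be divided into blocks of bounded size that contain the conflicts between nearby servers.

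Our contributions are as follows.

- We propose Accuracy Maximization using Blocks and Substitution (AMBS). Suppose that there are $m$ models, that all but $g$ servers have the two-term times in (1), and that jobs may be dropped. Then AMBS meets the deadline and loses at most $\varepsilon n$, in time $F(\varepsilon,m,g)$ times a fixed polynomial (Theorem 1). Accuracies may depend on both the job and the model.
- When accuracy depends only on the model, we remove the dependence on $m$ in two cases. One is the multi-server form of the system in [1], with an arbitrary ED and one model on each two-term ES (Corollary 1).
- We prove that a loss of $\varepsilon_0 n$ is NP-hard to achieve, for a constant $\varepsilon_0>0$, with three terms and one model, or with two terms and two server-specific models per server (Theorem 2). A loss of $n^{1-c}$ is NP-hard to achieve even with two terms and one model (Theorem 3).

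In scheduling terms, maximizing the number of jobs finished by a common deadline on unrelated machines has an efficient polynomial-time approximation scheme when the times are a sum of two nonnegative rank-one terms, and is APX-hard with three.

Section II discusses related work, and Section III gives the system model. Sections IV and V describe and analyze AMBS. Section VI proves the hardness results, and Section VII concludes.

## II. Related Works

### A. Offloading and ML Inference Jobs

The problem originates in [1]. The journal version [2] extends the LP rounding to several ESs with one model each. Joint model selection and placement on heterogeneous servers has also been treated with heuristics, for example in [3], [4]. We know of no earlier approximation scheme that respects the deadline for an unbounded number of servers differing in both bandwidth and speed.

### B. Job Scheduling

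For GAP, Shmoys and Tardos [5] attain the optimal value with makespan $2T$. Without violating the deadline, rounding the configuration LP gives a $(1-1/e-\varepsilon)$-approximation [6], which Feige and Vondrák [7] improved slightly. The multiple knapsack problem, in which the time has a single term, has approximation schemes due to Chekuri and Khanna [8] and Jansen [9]. These allow arbitrary profits, whereas our multiplicative guarantee needs accuracies bounded away from zero.

Bhaskara et al. [10] introduced makespan minimization with low-rank times and gave a quasi-polynomial approximation scheme for rank two. Rank three is APX-hard for that objective [11], and is hard to approximate below $3/2$ [12]. These results do not settle our question. A makespan scheme needs time beyond $T$, and hardness of makespan does not show that a constant fraction of the jobs must miss the deadline.

We use several known techniques: greedy assignment with residual profits [13], region growing [14], shifting between consecutive groups of jobs [15], and solving an LP through approximate separation [16]. Configuration LPs over blocks are standard in throughput maximization with time windows [17], where recent work also repairs duplicated jobs [18]. The main new ingredients here are the division into blocks in Lemma 3 and the repair argument in Lemmas 5 and 6.

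## III. System Model

At time zero, the jobs $J=\{1,\dots,n\}$ are available. There are $K$ servers, and we count the ED as one of them. All input numbers are rational, and $|I|$ denotes the length of the input.

### A. ML Models and Accuracy

Let $M=\{1,\dots,m\}$ be the set of models. Running job $j$ on model $i$ gives accuracy $a_{ij}\in[0,1]$. In [1], $a_{ij}=a_i$ is the average test accuracy of the model. We also allow a separate estimate for each sample.

### B. Processing and Communication Times

Let $p_{ijk}\ge0$ be the total time of job $j$ on model $i$ at server $k$. A server is *regular* if

$$p_{ijk}=o_{ik}+u_k\,e_i\,d_j+v_k\,f_i\,w_j . \tag{1}$$

Here $d_j,w_j\ge0$ are the data size and the work of the job, and $e_i,f_i>0$ are the factors by which model $i$ scales them. The numbers $u_k,v_k\ge0$ are the inverse bandwidth and the inverse speed of the server, and $o_{ik}\ge0$ is an overhead per job. All these factors are part of the input. Local execution has $u_k=0$. Setting $o_{ik}>T$ means that server $k$ does not host model $i$.

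We allow $g$ servers to be *irregular*, with arbitrary times. The ED of [1] is such a server. As in [1], the times of the jobs on one server add up, and different servers work in parallel.

### C. Optimization Problem

Let $x_{ijk}\in\{0,1\}$ indicate that job $j$ runs on model $i$ at server $k$. Problem $\mathcal P$ is

$$\text{maximize } A=\sum_{i,j,k}a_{ij}x_{ijk}\quad\text{subject to}\quad \sum_{i,j}p_{ijk}x_{ijk}\le T\ \ \forall k,\qquad \sum_{i,k}x_{ijk}\le1\ \ \forall j .$$

Unlike [1], we allow jobs to be dropped. Some such freedom is needed under a hard deadline, since deciding whether all jobs fit is NP-hard for two identical servers. Corollary 2 bounds the number of dropped jobs.

Let $A^*$ be the optimal total accuracy, and let $n^*$ be the number of jobs that receive positive accuracy in a fixed optimal schedule. Then $A^*\le n^*\le n$.

## IV. Accuracy Maximization Using Blocks and Substitution (AMBS)

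Fix $\varepsilon\in(0,1)$ and define

$$\Lambda=\lceil 6/\varepsilon\rceil,\quad s=2\Lambda^4,\quad \lambda=27\Lambda^3,\quad H=\lambda s,\quad C=(\Lambda+1)^m,\quad \kappa=6CH^3 .$$

We work with the integer *profits* $\pi_{ij}=\lfloor\Lambda a_{ij}\rfloor$, and write $\Pi^*$ for the maximum total profit. Times are never rounded. A computation is *efficient* if it takes time $F(\varepsilon,m,g)\,|I|^{O(1)}$ for some function $F$.

### A. Reduction to Bounded Loads

A server can be *split* into $r$ pieces, each with the same times and with capacity $T/r$. A *machine* is a piece or an unsplit server. A *load* of a machine is a set of distinct jobs, each with a chosen model, that fits in its capacity.

Any load of a server can be divided among its $r$ pieces after removing fewer than $r$ jobs. To do so, lay the jobs out consecutively in $[0,T]$ and remove those with a multiple of $T/r$ in their interior.

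We maintain a *base schedule*, initially empty, in which job $j$ earns profit $b_j$. The *residual profits* are $\bar\pi_{ij}=\max\{\pi_{ij}-b_j,0\}$. The *gain* of a machine is the largest residual profit of a load. It can be computed efficiently by the knapsack dynamic program over profit values.

To *spend* a machine, give it a load that attains its gain and uses only positive residual profits, and remove these jobs from their earlier places in the base schedule. This increases $\sum_jb_j$ by exactly the gain. No $b_j$ decreases, so no gain increases. The base schedule stays feasible, so $\sum_jb_j\le\Pi^*$ throughout.

**Lemma 1.** *One can efficiently compute $\Lambda$ candidates, each consisting of a base schedule and a set of $N\le\Lambda\Pi^*$ unspent machines of gain at most $s$. For at least one candidate, the maximum residual profit $\bar\Pi$ of a schedule on these machines satisfies*

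$$\sum_jb_j+\bar\Pi\ge(1-4/\Lambda)\,\Pi^* .$$

*Proof.* In the first phase, consider the servers one at a time. Let $\gamma_k$ be the gain of server $k$ at its turn, and put $h_k=\lfloor\gamma_k/\Lambda^4\rfloor$. If $h_k=0$, leave the server alone; its gain is below $s$. Otherwise split it into $\Lambda h_k$ pieces and spend $h_k$ of them in succession. Let $\Delta_k$ be the resulting increase of $\sum_jb_j$.

The jobs now on these spent pieces form a load of the server, so $\Delta_k\le\gamma_k$. The pieces are identical and gains do not increase. Each unspent piece therefore has gain at most $\Delta_k/h_k\le\gamma_k/h_k\le s$.

Next take a load attaining $\gamma_k$ and divide it into $\Lambda h_k$ parts, one for each piece. This loses at most $\Lambda^2h_k\le\gamma_k/\Lambda^2$. While the $h_k$ pieces are being spent, the parts keep a total residual profit of at least $\gamma_k-\gamma_k/\Lambda^2-\Delta_k$. Each spent piece gains at least the average residual profit of a part. Hence $\Lambda\Delta_k\ge\gamma_k-\gamma_k/\Lambda^2-\Delta_k$, which gives $\Delta_k\ge\gamma_k/(2\Lambda)$. Summing over the split servers,

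$$\sum_{k\text{ split}}\gamma_k\le2\Lambda\Pi^* . \tag{2}$$

In the second phase, do the following for $t=1,\dots,\Lambda$. Restore the state at the end of the first phase. Scan the unspent machines outside $E_1\cup\dots\cup E_{t-1}$, spend each one whose current gain is positive, and let $E_t$ be the set spent in this scan. Gains are integers, so $|E_t|\le\Pi^*$. Candidate $t$ consists of the resulting base schedule and the machines $E_1\cup\dots\cup E_{t-1}$. Every other unspent machine has gain zero for this base schedule.

Now take a schedule of profit $\Pi^*$ and divide the load of each split server among its pieces. By (2), this loses at most $2\Pi^*/\Lambda$. For each split server, put the $h_k$ least profitable parts on the spent pieces and delete them. This loses at most $\Pi^*/\Lambda$ in total. Since the sets $E_t$ are disjoint, for some $t$ we can also delete the loads on $E_t$ at a loss of at most $\Pi^*/\Lambda$.

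What remains uses only machines that are unspent in candidate $t$. Its profit is at most $\sum_jb_j$ plus its residual profit. Machines of gain zero add nothing to the latter, so it is at most $\bar\Pi$. ∎

A schedule on the $N$ machines that uses only positive residual profits can be combined with the base schedule by moving its jobs out of the base. The total profit is then $\sum_jb_j$ plus its residual profit.

From here on we fix a candidate, and profit means residual profit. We use only assignments of positive profit, so **every load has at most $s$ jobs**. Two jobs are in the same *class* if they have the same vector $(\bar\pi_{ij})_{i\in M}$. There are at most $C$ classes.

### B. Ports and Substitution

Number the machines $k=1,\dots,N$. Each inherits the times and the regularity of its server. A *port* is a pair $(i,k)$ of a model and a machine.

For a regular machine put $\rho_k=v_k/u_k$, and define the *slope* of port $(i,k)$ as $\theta_{ik}=\rho_kf_i/e_i$. By (1),

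$$d_{j'}+\theta_{ik}w_{j'}\le d_j+\theta_{ik}w_j\quad\Longrightarrow\quad p_{ij'k}\le p_{ijk}. \tag{3}$$

If $u_k=0$, choose $\rho_k>0$ instead so that all slopes of the machine exceed every finite ratio $|d_j-d_{j'}|/|w_j-w_{j'}|$. If $u_k>0=v_k$, choose $\rho_k>0$ so that they are below every positive such ratio. Then (3) holds in these cases too.

**Lemma 2.** *Let $\theta$ lie weakly between the slopes of two regular ports. If $d_{j'}+\theta w_{j'}\le d_j+\theta w_j$, then $j'$ takes no longer than $j$ at one or both of these ports.*

*Proof.* The affine function $x\mapsto(d_{j'}-d_j)+x(w_{j'}-w_j)$ is nonpositive at $\theta$. It is therefore nonpositive at one of the two slopes, and (3) applies there. ∎

To sort the regular ports without ties, give $\mathbb R^3$ the lexicographic order, which is invariant under translation. Put

$$\varphi_k=(\log\rho_k,\ k,\ 0),\qquad t_i=(\log(f_i/e_i),\ 0,\ i).$$

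Machine $k$ has position $\varphi_k$, and port $(i,k)$ has position $\varphi_k+t_i$. List the regular ports by position. Slopes are nondecreasing along this list. Intervals and their lengths refer to the lexicographic order. Every comparison of logarithms below reduces to a comparison of rational numbers.

### C. Blocks and Runs

Cutting the list of ports divides it into *runs* of consecutive ports. The next lemma is where we use that all servers share the model factors.

**Lemma 3.** *Let $\zeta\in(0,1)$ and let $D$ be a positive integer. Let $R$ be the least positive integer with $(1+\zeta)^R>(2R+1)^m$, and put $B=2mD(2R+1)^{2m}$. In time polynomial in $B$ and the size of the instance, one can find*

1. *a set $X$ of at most $\zeta N$ regular machines,*
2. *a partition of the other regular machines into blocks of size at most $B$, and*
3. *at most $N/D$ cuts of the list,*

*such that, within each run, all ports of machines outside $X$ belong to one block.*

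*Proof.* Put $L=2mD(2R+1)^m$ and

$$\mathcal F_r=\Big\{\sum_ic_it_i:\ c_i\in\mathbb Z,\ |c_i|\le r\Big\},\qquad\text{so that } |\mathcal F_r|\le(2r+1)^m .$$

Let $U$ be the set of regular machines not yet treated. If $|U|<L$, make $U$ the last block and stop.

Otherwise let $Z$ be a shortest closed interval containing $L$ machine positions from $U$. No translate of $Z$ contains $L+1$ such positions, since the first $L$ of them would span a shorter interval. Define

$$U_r=\{k\in U:\ \varphi_k\in Z+\mathcal F_r\}.$$

Then $|U_0|=L$ and $|U_R|\le L(2R+1)^m=B<L(1+\zeta)^R$. Hence some $r<R$ has $|U_{r+1}|\le(1+\zeta)|U_r|$.

Make $U_r$ a block and add $U_{r+1}\setminus U_r$ to $X$. Cut the list at both ends of every interval $Z+t+t_i$ with $t\in\mathcal F_r$ and $i\in M$. This takes at most $2m(2R+1)^m=L/D$ cuts. Remove $U_{r+1}$ from $U$ and repeat.

Every port of $U_r$ lies in one of these intervals. Conversely, if a port $(i',k)$ with $k\in U$ lies in one of them, then for some $i$,

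$$\varphi_k\in Z+\mathcal F_r+t_i-t_{i'}\subseteq Z+\mathcal F_{r+1},$$

so $k$ is removed in this round. Thus no run contains both a port of $U_r$ and a port of a later block.

Each round removes at least $L$ machines, so there are at most $N/D$ cuts in all. Each round adds at most $\zeta|U_r|$ machines to $X$, so $|X|\le\zeta N$. ∎

We apply the lemma at $H$ scales. Let $B_0=1$, and let $\mathcal Q_0$ be the partition into single machines. For $\ell=1,\dots,H$, apply Lemma 3 with $\zeta=1/H^2$ and $D=\kappa B_{\ell-1}$. Call the resulting set $X_\ell$, the partition $\mathcal Q_\ell$ and the size bound $B_\ell$. Note that $B_\ell\ge2B_{\ell-1}$. Each irregular machine is a block by itself in every $\mathcal Q_\ell$.

Put $N_0=(1+gm)\kappa B_H$. Candidates with $N<N_0$ will be solved exactly, so assume $N\ge N_0$.

Delete the machines in $X_1\cup\dots\cup X_H$ and their ports. There are at most $N/H$ such machines, so the optimum falls by at most $sN/H=N/\lambda$. Let $\mathcal B_\ell$ be the common refinement of $\mathcal Q_\ell,\dots,\mathcal Q_H$ on the remaining machines. Then $\mathcal B_\ell$ refines $\mathcal B_{\ell+1}$, and its blocks have at most $B_\ell$ machines.

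For $0\le\ell<H$, we define two kinds of *$\ell$-runs*.

- The *regular* $\ell$-runs are the nonempty runs formed by all the cuts of scales $\ell+1,\dots,H$. The ports of each such run belong to one block of $\mathcal B_{\ell+1}$.
- For each irregular server and each model $i$, the ports $(i,k)$ of the machines of that server form one *irregular* run. These runs are placed at the front of the list, in any order.

The number $q_\ell$ of $\ell$-runs satisfies

$$q_\ell\le\frac{2N}{\kappa B_\ell}+1+gm\le\frac{3N}{\kappa B_\ell}=\frac{N}{2CH^3B_\ell}. \tag{4}$$

Each run $z$ orders the jobs, with ties broken by index. A regular run uses increasing $d_j+\theta_zw_j$, where $\theta_z$ is the slope of its last port. An irregular run uses increasing time, which is the same at all its ports.

### D. LP-Relaxation

A *configuration* $\sigma$ of a set $U$ of machines gives each machine in $U$ a load, with no job used twice. Let $\bar\pi(\sigma)$ be its profit. With one variable for each block $U\in\mathcal B_H$ and each of its configurations, consider

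$$\text{maximize }\sum_{U,\sigma}\bar\pi(\sigma)\,y_{U\sigma}\quad\text{subject to}\quad\sum_\sigma y_{U\sigma}=1\ \ \forall U,\qquad\sum_U\sum_{\sigma\ni j}y_{U\sigma}\le1\ \ \forall j,\qquad y\ge0. \tag{5}$$

Its optimum is at least $\bar\Pi-N/\lambda$.

**Lemma 4.** *If $N<N_0$, a schedule of profit $\bar\Pi$ can be found efficiently. Otherwise one can efficiently find a solution of (5), with support of polynomial size, whose value is at least $\bar\Pi-3N/\lambda$.*

*Proof.* Let $|U|\le N_0$, and let prices $\beta_j\ge0$ be given. We first show how to maximize $\bar\pi(\sigma)-\sum_{j\in\sigma}\beta_j$ approximately. Ignore the jobs with $\beta_j\ge\Lambda$, and round the other prices down to multiples of $1/H$. For each port, class and rounded price, list the $s|U|$ jobs that are shortest at that port, or all such jobs if there are fewer.

A configuration has at most $s|U|$ jobs. If it uses an unlisted job at some port, then a job on the corresponding list is unused and can replace it. It therefore suffices to enumerate the configurations formed from the lists, and their number depends only on $\varepsilon,m,g$. The rounding error is at most $s|U|/H=|U|/\lambda$. With zero prices there is no error, which proves the first claim.

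The dual of (5) minimizes $\sum_U\alpha_U+\sum_j\beta_j$ subject to $\alpha,\beta\ge0$ and $\alpha_U+\sum_{j\in\sigma}\beta_j\ge\bar\pi(\sigma)$. For an integer $\tau$, add the constraint that the objective is at most $\tau$, and run the ellipsoid method [19]. At each query point, check this constraint, nonnegativity, and the constraint of the configuration found above for each block. There are two outcomes.

- Some point passes all checks. Raising each $\alpha_U$ by $|U|/\lambda$ makes it dual feasible, so the optimum of (5) is at most $\tau+N/\lambda$.
- Polynomially many constraints prove infeasibility. By duality, (5) restricted to their configurations and the empty ones has value greater than $\tau$.

The second outcome occurs at $\tau=-1$ and the first at $\tau=\Lambda n$. So for some $\tau$, the second occurs at $\tau$ and the first at $\tau+1$. The restricted LP for this $\tau$ is within $N/\lambda+1\le2N/\lambda$ of the optimum of (5). ∎

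### E. AMBS Description

*Choosing a scale.* The solution $y$ is a distribution over configurations for each block of $\mathcal B_H$. Let $\bar x_{jk}$ be the probability that it puts job $j$ on machine $k$. Define

$$\Phi_\ell=\sum_j\sum_{\{k,k'\}}\bar x_{jk}\bar x_{jk'},$$

where the inner sum is over pairs in the same block of $\mathcal B_{\ell+1}$ but in different blocks of $\mathcal B_\ell$. Each pair is counted for at most one $\ell$, and $\sum_k\bar x_{jk}\le1$. Hence $\sum_\ell\Phi_\ell\le\sum_{j,k}\bar x_{jk}\le sN$. Fix $\ell\in\{0,\dots,H-1\}$ with

$$\Phi_\ell\le sN/H=N/\lambda. \tag{6}$$

*Sampling.* Independently for each block of $\mathcal B_\ell$, draw a configuration of the $\mathcal B_H$-block containing it, and keep only the loads on its own machines. Each assignment of a job to a port is called a *request*. A block requests each job at most once, but different blocks may request the same job.

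Sort the requests for job $j$ along the list of ports. Two consecutive requests form a *collision* of $j$. A collision is *local* if both its ports lie in the same regular $\ell$-run. Otherwise it is *charged* to the $\ell$-run of its left port.

*Matching.* A job $j'$ is a *substitute* for a collision of $j$ charged to $z$ if $j'$ has no request, is in the class of $j$, and precedes $j$ in the order of $z$. Compute a maximum matching between the charged collisions and their substitutes.

*Repair.* Process the collisions of each job $j$ from left to right. One request is the *holder* of $j$, initially the leftmost. Each collision settles either the holder or the collision's right request, and the other of the two is the holder from then on. The rules are as follows.

1. If the collision is local or unmatched, cancel the holder.
2. If it is matched to $j'$ and charged to an irregular run, give $j'$ to the holder.
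3. If it is matched to $j'$ and charged to a regular run, give $j'$ to one of the two requests at whose port $j'$ takes no longer than $j$.

The final holder receives $j$.

> **Algorithm 1: AMBS**
>
> 1. Compute the candidates of Lemma 1. Perform steps 2–6 for each.
> 2. If $N<N_0$, solve the residual problem exactly and go to step 6.
> 3. Build the blocks and runs, solve (5) by Lemma 4, and choose $\ell$ satisfying (6).
> 4. Fix the samples by conditional expectations, as in Lemma 7.
> 5. Match collisions to substitutes and apply the repair rules.
> 6. Combine the result with the base schedule.
> 7. Output the combined schedule of largest total profit.

*Computational complexity.* We have $R=O(mH^2\log(mH))$, and so $\log B_H=O(mH\log(mH))$. The largest cost is the enumeration in Lemma 4. For fixed $g$, the factor $F$ is at most doubly exponential in a polynomial in $m$ and $1/\varepsilon$. It does not depend on $K$.

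## V. Analysis of AMBS

We first show that the repair is feasible, and then that it cancels few requests.

**Lemma 5.** *The repair rules are well defined and produce a feasible schedule. Its profit is at least the total profit of the requests, minus $\Lambda$ for each local or unmatched collision.*

*Proof.* The irregular ports come first, and rules 1 and 2 make the right request the holder. So at a collision charged to an irregular run, the holder is the left request. At that port $j'$ takes no longer than $j$, by the order of the run.

At a collision charged to a regular run $z$, the holder is at a regular port no later than the left request. The right request lies beyond $z$. Thus $\theta_z$ lies weakly between the slopes of the holder and the right request, and Lemma 2 shows that rule 3 can be applied.

Every request is cancelled, keeps its job, or receives a job of the same class that takes no longer. Each sampled load therefore still fits, and only cancelled requests lose profit. A requested job is used only by its final holder. An unrequested job is used at most once, by the matching. ∎

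Local collisions are easy to bound. The two requests of such a collision come from different blocks of $\mathcal B_\ell$ inside one block of $\mathcal B_{\ell+1}$. By independence and (6),

$$\mathbb E[\text{number of local collisions}]\le\Phi_\ell\le N/\lambda. \tag{7}$$

For the charged collisions, we set aside an equal expected supply of unrequested jobs. Let $r_j$ be the number of requests for $j$. Let $Y_{jz}$ be the number of collisions of $j$ charged to $z$, and put $\mu_{jz}=\mathbb E Y_{jz}$. Since $\mathbb E r_j\le1$,

$$\sum_z\mu_{jz}\le\mathbb E\max\{r_j-1,0\}=\mathbb E r_j-1+\Pr(r_j=0)\le\Pr(r_j=0). \tag{8}$$

Independently of everything else, let each job $j$ choose run $z$ as its *home* with probability $\mu_{jz}/\Pr(r_j=0)$. By (8), these probabilities sum to at most one. With the remaining probability, or if $\Pr(r_j=0)=0$, the job has no home. Let $S_{jz}$ indicate that $r_j=0$ and that $j$ has home $z$. Then

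$$\mathbb E S_{jz}=\mathbb E Y_{jz}=\mu_{jz}\le1,\qquad\sum_{j,z}\mu_{jz}\le sN .$$

Put $G=sH^2B_\ell$. For each run $z$ and each class, scan the jobs of the class in the order of $z$ and divide them into consecutive *groups*. Close a group as soon as its total $\mu_{jz}$ reaches $G$. A closed group has total in $[G,G+1]$, and a final open group has total below $G$.

For a group $\Gamma$ of run $z$, let $Y_\Gamma,S_\Gamma,\mu_\Gamma$ be the sums of $Y_{jz},S_{jz},\mu_{jz}$ over its jobs. Summing over the groups of all runs and classes, define

$$V=\frac1{s^2B_\ell}\sum_\Gamma\Big[(Y_\Gamma-\mu_\Gamma)^2+(S_\Gamma-\mu_\Gamma)^2\Big].$$

**Lemma 6.** *For every choice of samples and homes, at most $(3N+V)/\lambda$ charged collisions are unmatched. Moreover, $\mathbb E V\le20N$.*

*Proof.* Fix a run $z$ and a class, with groups $\Gamma_1,\Gamma_2,\dots$. For $t\ge2$, every job counted by $S_{\Gamma_{t-1}}$ is a substitute for every collision counted by $Y_{\Gamma_t}$. Match as many of these as possible. Each job has at most one home, so over all runs and classes this gives a matching.

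The first group leaves at most $G+1+|Y_{\Gamma_1}-\mu_{\Gamma_1}|$ collisions unmatched. For $t\ge2$, the group $\Gamma_{t-1}$ is closed, so $\mu_{\Gamma_t}\le\mu_{\Gamma_{t-1}}+1$. Thus $\Gamma_t$ leaves at most

$$1+|Y_{\Gamma_t}-\mu_{\Gamma_t}|+|S_{\Gamma_{t-1}}-\mu_{\Gamma_{t-1}}|$$

collisions unmatched.

By (4), the terms $G+1$ add up to at most $2GCq_\ell\le N/\lambda$. There are at most $sN/G=N/(H^2B_\ell)$ closed groups, so the terms $1$ add up to at most $N/\lambda$. By (4) again, there are at most $2N/(H^2B_\ell)$ groups in all. The Cauchy–Schwarz inequality bounds the sum of the absolute deviations by

$$\sqrt{\frac{4N}{H^2B_\ell}\cdot s^2B_\ell V}=\frac{2\sqrt{NV}}{\lambda}\le\frac{N+V}{\lambda}.$$

A maximum matching does at least as well, which proves the first claim.

For the second claim we use the Efron–Stein inequality [20]. If $W$ is a function of independent variables, and $W^{(t)}$ is its value after resampling variable $t$, then $\operatorname{Var}W\le\frac12\sum_t\mathbb E(W-W^{(t)})^2$. We apply this to every $Y_\Gamma$ and $S_\Gamma$ and add the results. The groups use disjoint sets of pairs $(j,z)$. So the sum of the squared changes is at most the square of the $\ell_1$-change of the vector $(Y_{jz},S_{jz})_{j,z}$.

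Deleting one request changes this vector by at most $3$. Indeed, if the job has other requests, at most two collisions vanish and at most one appears. Otherwise at most one $S_{jz}$ changes. The same bound holds for adding a request. Resampling a block $U$ deletes at most $s|U|$ requests and adds at most $s|U|$. The blocks therefore contribute at most

$$\frac12\sum_{U\in\mathcal B_\ell}(6s|U|)^2\le18s^2B_\ell N .$$

Resampling the home of $j$ changes the vector by at most $S_j+S_j'$, where $S_j,S'_j\in\{0,1\}$ are the old and new values of $\sum_zS_{jz}$. Since $\frac12(S_j+S_j')^2\le S_j+S_j'$, the homes contribute at most $2\sum_{j,z}\mu_{jz}\le2sN$. The total is at most $20s^2B_\ell N$. ∎

**Lemma 7.** *For each candidate, a schedule of residual profit at least $\bar\Pi-N/\Lambda^2$ can be found efficiently and deterministically.*

*Proof.* Lemma 4 covers $N<N_0$. Otherwise define

$$\Psi=(\text{profit of the requests})-\Lambda\cdot(\text{number of local collisions})-\frac{\Lambda(3N+V)}{\lambda} .$$

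By Lemmas 5 and 6, the repaired schedule always has profit at least $\Psi$. The expected profit of the requests equals the value of the LP solution. Lemma 4, (7) and Lemma 6 give

$$\mathbb E\Psi\ge\bar\Pi-\frac{3N}{\lambda}-\frac{\Lambda N}{\lambda}-\frac{23\Lambda N}{\lambda}\ge\bar\Pi-\frac{27\Lambda N}{\lambda}=\bar\Pi-\frac N{\Lambda^2}.$$

The quantity $\Psi$ is a polynomial of degree two in the indicators of polynomially many events of three kinds:

- a job is requested at a given port;
- a job is requested at two given ports and at none between them;
- a job is unrequested and has a given home.

Each such event, and the intersection of any two, imposes a separate condition on each block sample and each home. Its probability is therefore a product that we can compute, also after some variables are fixed. In particular, we can compute all $\mu_{jz}$, the groups, and every conditional expectation of $\Psi$.

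Each variable has polynomially many values. Fix the variables one at a time without decreasing the conditional expectation. The final outcome has $\Psi\ge\mathbb E\Psi$. ∎

**Theorem 1.** *Suppose that there are $m$ models and that all but $g$ servers satisfy (1). For every $\varepsilon\in(0,1)$, AMBS runs in deterministic time $F(\varepsilon,m,g)\,|I|^{O(1)}$ and returns a schedule for $\mathcal P$ with makespan at most $T$ and total accuracy*

$$A^\dagger\ge A^*-\varepsilon n^*\ge A^*-\varepsilon n .$$

*If every nonzero accuracy is at least $a_{\min}$, then running AMBS with $\varepsilon a_{\min}$ in place of $\varepsilon$ gives $A^\dagger\ge(1-\varepsilon)A^*$.*

*Proof.* Every machine respects its capacity, and the capacities of the pieces of a server add up to $T$. So the makespan is at most $T$.

Consider the candidate guaranteed by Lemma 1. Since $N\le\Lambda\Pi^*$, Lemma 7 shows that its combined schedule has total profit at least $(1-5/\Lambda)\Pi^*$. The definition of the profits gives $A^*-n^*/\Lambda\le\Pi^*/\Lambda\le A^*\le n^*$. Therefore

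$$A^\dagger\ge\Big(1-\frac5\Lambda\Big)\frac{\Pi^*}{\Lambda}\ge A^*-\frac{6n^*}{\Lambda}\ge A^*-\varepsilon n^* .$$

The last claim follows from $a_{\min}n^*\le A^*$. ∎

**Corollary 1.** *In the setting of Theorem 1, suppose that $a_{ij}=a_i$ and that either*

1. *each regular server hosts a single model, or*
2. *all $e_i$ are equal and the overheads $o_{ik}$ do not depend on $i$.*

*Then, for any number of models, accuracy at least $A^*-\varepsilon n$ with makespan at most $T$ can be achieved in time $F'(\varepsilon,g)\,|I|^{O(1)}$.*

*Proof.* Round the accuracies down to multiples of $\varepsilon/2$, and merge the models of each rounded accuracy into one. On an irregular server, give each job its smallest time among the merged models. In case 1, absorb the factors of the hosted model into $u_k$ and $v_k$, and set all model factors to one. In case 2, regular servers use the merged model with the smallest $f_i$. At most $2/\varepsilon+1$ models remain. Apply Theorem 1 with $\varepsilon/2$. ∎

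**Corollary 2.** *In the setting of Theorem 1, suppose that some feasible schedule serves all jobs, and let $A^\circ$ be the best accuracy of such a schedule. One can efficiently find a schedule with makespan at most $T$ and accuracy at least $A^\circ-\varepsilon n$ that drops at most $\varepsilon n$ jobs.*

*Proof.* Put $\delta=\varepsilon/2$. Apply Theorem 1 with accuracies $(1+\delta a_{ij})/2$ and error $\delta^2/2$. If the output drops $n'$ jobs and has original accuracy $A$, then $\delta A-n'\ge\delta A^\circ-\delta^2n$. Hence $A\ge A^\circ-\delta n$ and $n'\le\delta n+\delta^2n\le\varepsilon n$. ∎

***Remark.*** Treat dropping a job as a model with zero time and zero accuracy. The counting argument of [1, Lemma 1] then gives an optimal solution of the LP-relaxation of $\mathcal P$ with at most $K$ fractional jobs, and dropping them loses at most $K$. The better of this schedule and that of AMBS loses at most $\min\{K,\varepsilon n^*\}$.

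## VI. Limits of Approximation

We now show that the scheme needs both the restriction to two terms and a restriction on the model family.

We use Petrank's theorem on bounded three-dimensional matching [21]. There are constants $\varepsilon_1>0$ and $\Delta$ with the following property. Given $3q$ elements and $t$ triples, with each element in at least one and at most $\Delta$ triples, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\varepsilon_1)q$ disjoint triples. Note that $q\le t\le\Delta q$.

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that finding a schedule with makespan at most $T$ and accuracy at least $A^*-\varepsilon_0n$ is NP-hard in each of the following settings.*

*(a) There is one model, of accuracy one, and $p_{jk}=u_kd_j+v_kw_j+v'_kw'_j$ with nonnegative factors.*

*(b) All servers satisfy (1), the number of models is part of the input, and each server hosts two models, of accuracies $1/2$ and $1$.*

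*Proof.* **Construction for (a).** Label the triples $1,\dots,t$ and call them *rows*. Label the elements $1,\dots,3q$ and call them *columns*. Add an extra column $3q+1$. Create the following jobs, each with a label and a *value*.

- Each row has four jobs, of values $0,1,2,3$.
- An element that lies in $r$ triples has one job of value $1$ and $r-1$ jobs of value $0$.
- The extra column has $q$ jobs of value $0$ and $t-q$ jobs of value $3$.

There are $4t$ row jobs and $4t$ column jobs, so $n=8t$. Their values add up to $9t$. The *size* of a row job is $40$ plus its value, and that of a column job is $50$ plus its value.

For a triple $\alpha$ with elements $\beta_1,\beta_2,\beta_3$, create a server $(\alpha,\beta_h)$ with *target* $90+h$ for each $h=1,2,3$. Create also an extra server $(\alpha,3q+1)$ with target $93$. The total target and the total size both equal $369t$.

Put $L=t+3q+2$ and $\omega=1/(10L^2)$. On server $(\alpha,\beta)$, a job of size $c$ and label $x$ takes time

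$$c+\omega(x^2-2x\alpha)\ \text{ if it is a row job},\qquad c+\omega(x^2-2x\beta)\ \text{ if it is a column job}.$$

The capacity of the server is its target minus $\omega(\alpha^2+\beta^2)$. With $\tilde c=c+\omega(x^2-2xL)$, these times are the inner products of the server vector $(1,L-\alpha,L-\beta)$ with the job vectors $(\tilde c,2\omega x,0)$ and $(\tilde c,0,2\omega x)$. All entries are nonnegative. Dividing each server vector by the server's capacity gives the common deadline $T=1$. We argue with the unscaled times.

**If there are $q$ disjoint triples.** Give every server one job from its own row and one from its own column. For a chosen triple, server $h$ takes row value $h-1$ and column value $1$, and the extra server takes row value $3$ and column value $0$. For any other triple, server $h$ takes row value $h$ and column value $0$, and the extra server takes row value $0$ and column value $3$. Every job is served, and every capacity is met exactly.

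**If a schedule drops $n'$ jobs.** Each time differs from the size by at most $0.1$. A server therefore holds at most two jobs, and their total size, being an integer, is at most its target. Call a server *tight* if equality holds. The dropped jobs have total size at most $53n'$, so at most $53n'$ servers are not tight.

By the sizes, a tight server $(\alpha,\beta)$ holds one row job and one column job. If their labels are $x$ and $x'$, its time constraint reads

$$(x-\alpha)^2+(x'-\beta)^2\le0 .$$

So both jobs carry the server's own labels.

At least $t-53n'$ triples have four tight servers. Those four servers hold the four row jobs of the triple. Server $h$ holds row value $h$ or $h-1$, and the extra server holds row value $0$ or $3$.

If the extra server holds row value $0$, it uses a column job of value $3$. This happens for at most $t-q$ triples. If it holds row value $3$, then servers $3,2,1$ must hold row values $2,1,0$. The triple then uses the unique job of value $1$ of each of its elements. Triples of this second kind are disjoint, and there are at least $q-53n'$ of them.

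In a negative instance, therefore, every schedule drops $n'\ge\varepsilon_1q/53\ge\varepsilon_1n/(424\Delta)$ jobs. This proves (a).

**Part (b).** Keep the same jobs, servers and capacities, and put $W=50/\omega$. A row job has $(d,w)=(\tilde c,2\omega x)$, and a column job has $(d,w)=(\tilde c,2\omega x/W)$. Before scaling, every server has $u=v=1$. Server $(\alpha,\beta)$ hosts a small model with $f=L-\alpha$ and accuracy $1/2$, and a large model with $f=W(L-\beta)$ and accuracy $1$. Both have $e=1$ and no overhead.

A row job needs time at least $2\omega W=100$ on a large model, so it cannot run there. Row jobs on small models and column jobs on large models take the same times as in (a). A positive instance thus has $A^*=6t$.

In any schedule, each dropped job and each column job on a small model lowers the accuracy from $6t$ by at least $1/2$. Removing the latter jobs gives a schedule for (a). A negative instance therefore has $A^*\le6t-\varepsilon_1n/(848\Delta)$. Any $\varepsilon_0<\varepsilon_1/(848\Delta)$ works for both parts. ∎

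**Theorem 3.** *For every fixed $c\in(0,1)$, finding a schedule with makespan at most $T$ and accuracy at least $A^*-n^{1-c}$ is NP-hard, even with one model of accuracy one and only regular servers.*

*Proof.* Take an instance of Partition with $q\ge2$ positive integers of sum $2T$. Put $W=2T+1$ and $r=q^{\lceil1/c\rceil}$, and make $r$ copies of the instance. In copy $h$, each integer $x$ becomes a job with $(d,w)=(xW^h,xW^{-h})$, and there are two servers with $(u,v)=(W^{-h}/2,W^h/2)$. The model factors are one and the overheads are zero. The construction has polynomial size.

A job takes time $x$ on the servers of its own copy, and more than $T$ on all others. So $A^*=n=qr$ if a partition exists, and $A^*\le n-r$ otherwise. Since $n^{1-c}<r$, the stated guarantee would decide Partition. ∎

## VII. Conclusion

We have studied inference offloading to any number of heterogeneous servers under a hard deadline, with dropped jobs earning zero accuracy. When all but a fixed number of servers have the two-term times in (1) and the number of models is fixed, AMBS brings the average accuracy within any $\varepsilon$ of the optimum in polynomial time. Unless P = NP, this fails with a third term or with server-specific models.

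The dependence of AMBS on $\varepsilon$ is far too large for deployment, and reducing it is open. We also leave open whether a $(1-\varepsilon)$-approximation exists without a lower bound on the accuracies, and whether the product $f_iw_j$ in (1) can be replaced by an arbitrary work $w_{ij}$ on all servers.
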